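\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\endpf{\hfill\hbox{\vrule height1.5ex width.5em}}
\newcommand{\R}{{\bf R}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cM}{{\mathcal M}}
\begin{document}
\title{Compactly Supported Periodic Solutions and the Limits of Parameter Identification for a Parabolic System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We consider the equation $u_t-\Delta u+e(x,t)u=f$ in dimension $n\ge3$. For every $M$ larger than the Sobolev constant $S$, we construct a real potential of norm at most $M$ in $L^\infty_tL^{n/2}_x$ for which the homogeneous equation has infinitely many time-periodic solutions with disjoint compact supports in space. This is impossible for $M\le S$. Thus the smallness hypothesis in the unique continuation theorems of Escauriaza--Vega and Koch--Tataru cannot be removed. Unique continuation also fails in every $L^s_tL^q_x$ with $2/s+n/q>2$. We deduce that L.~Lei's theorems on identifying $e\in L^\infty_tL^q_x$ from approximate periodic solutions, proved for $q>(n+2)/2$, hold for all norm bounds exactly when $q>n/2$. At $q=n/2$, the threshold for uniform solvability of the approximate periodic problem is $S$. For $n=3$ and bounded $f$, above this threshold the periodic solutions fit every $L^2$ observation with arbitrary accuracy.
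\\

{\bf Key words.} Identification of parameter, approximate periodic solution, unique continuation, Sobolev constant, parabolic equation.
\\

{\bf AMS subject classification.} 35B60, 35B10, 35K10, 35R30.

\section{Introduction}

Fix $n\ge3$, a bounded domain $\Omega\subset\R^n$ of class $C^2$, a non-empty subdomain $\omega$ and a period $T>0$. Put $Q=\Omega\times(0,T)$ and $Q^\omega=\omega\times(0,T)$. All functions are real valued. We study
$$
\left\{\begin{array}{ll}
u_t-\Delta u+e(x,t)u=f(x,t), & \mbox{in } Q,\\
u=0, & \mbox{on } \partial\Omega\times(0,T),
\end{array}\right.
\eqno{(1.1)}
$$
where $f\in L^2(Q)$ and, for some $1\le q\le\infty$ and $M>0$, the potential belongs to
$$
\cM_q(M)=\{e:\ \mbox{ess sup}_{t\in(0,T)}\|e(\cdot,t)\|_{L^q(\Omega)}\le M\}.
$$
A solution is a function $u\in C([0,T];L^2(\Omega))\cap L^2(0,T;H^1_0(\Omega))$ with $eu\in L^1(Q)$ which satisfies the equation in distributions. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Let $X_1,X_2,\dots$ be an orthonormal basis of Dirichlet eigenfunctions of $-\Delta$, in the order of their eigenvalues.

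\medskip
{\bf Definition 1.1} (\cite{Lei}). {\it Let $K\ge0$ be an integer. A solution of (1.1) is $K$-approximate periodic if $(u(0),X_j)=(u(T),X_j)$ for all $j>K$. Its low initial modes are $a_I=((u(0),X_j))_{j\le K}\in\R^K$.}

\medskip
A periodic solution is $K$-approximate periodic for every $K$. Given an observation $\widetilde u\in L^2(Q^\omega)$, the identification problem is the following.

\medskip
{\it Problem $(P_K)$.} Minimize $\int_{Q^\omega}|u-\widetilde u|^2dxdt$ over all $e\in\cM_q(M)$ and all $K$-approximate periodic solutions $u$ of (1.1).

\medskip
For $q>\frac{n+2}2$ and any $M$, and with a general symmetric elliptic operator in place of $-\Delta$, Lei \cite{Lei} obtained three results.

\begin{itemize}
\item[(A)] There are $K_0$ and $C$ such that, for $K\ge K_0$, $e\in\cM_q(M)$ and $f\in L^2(Q)$, each $a_I\in\R^K$ belongs to exactly one $K$-approximate periodic solution, and
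$$
\sup_t\|u(t)\|^2+\int_0^T\|\nabla u\|^2dt\le C\big(|a_I|^2+\|f\|^2_{L^2(Q)}\big).
$$
\item[(B)] Problem $(P_K)$ has a solution for every $K$, $f$ and $\widetilde u$.
\item[(C)] If $e\in\cM_q(M)$ is held fixed and $K$ is large, the minimizing $a_I$ is unique.
\end{itemize}

We ask how large the class of potentials can be made. The answer involves the best constant $S$ in the Sobolev inequality $S\|v\|^2_{L^{2n/(n-2)}}\le\|\nabla v\|_{L^2}^2$ on $\R^n$. It rests on the following example, which is our main result.

\bigskip
{\bf Theorem 1.2.} {\it Let $M>S$ and $\delta>0$, and let $B_1,B_2,\dots$ be disjoint open balls in $\Omega$. There are a potential $e\le0$ and functions $u_k\not\equiv0$, $k=1,2,\dots$, all $T$-periodic in $t$, such that:

(a) $\partial_tu_k-\Delta u_k+eu_k=0$ a.e.\ in $\R^n\times\R$, and $u_k=0$ for $x$ outside a compact subset of $B_k$;

(b) $\partial_x^\alpha u_k$ and $\partial_x^\alpha\partial_tu_k$ are bounded for every multi-index $\alpha$;

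(c) $e\in\cM_{n/2}(M)$;

(d) $\|e\|_{L^s(0,T;L^q(\Omega))}\le\delta$ whenever $1\le s,q\le\infty$ and $\frac2s+\frac nq\ge2+\delta$.

\noindent On the other hand, if $e\in\cM_{n/2}(S)$ and $f=0$, the only periodic solution of (1.1) is $0$.}

\bigskip
To state the consequences we distinguish two ranges of the parameters:

\medskip
(I): $q>n/2$, or else $q=n/2$ and $M<S$;

(II): $1\le q<n/2$, or else $q=n/2$ and $M>S$.

\bigskip
{\bf Theorem 1.3.} {\it Assume (II).

(a) There is $e\in\cM_q(M)$ such that, for every $K$, the $K$-approximate periodic solutions with $f=0$ and $a_I=0$ form an infinite dimensional space. There are also $e\in\cM_q(M)$ and $f\in L^2(Q)$ for which (1.1) has no $K$-approximate periodic solution for any $K$.

(b) For $f=0$ there is $\widetilde u\in L^2(Q^\omega)$ such that $(P_K)$ has no solution for any $K$.

(c) If $\Omega\setminus\overline\omega\ne\emptyset$, there is $e\in\cM_q(M)$ such that, with this $e$ held fixed and $K$ large, a minimizing $a_I$ is never unique.}

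\bigskip
In dimension three the identification problem degenerates for all observations.

\bigskip
{\bf Theorem 1.4.} {\it Assume (II), $n=3$ and $f\in L^\infty(Q)$. As $e$ ranges over $\cM_q(M)$, the periodic solutions of (1.1) form a dense subset of $L^2(Q)$. Hence the infimum in $(P_K)$ is $0$ for every $K$ and $\widetilde u$, and it is attained only when $\widetilde u$ is the restriction of an admissible solution.}

\bigskip
The last theorem shows that these examples are sharp. Its proof follows the scheme of \cite{Lei}, combined with the unique continuation theorem of \cite{KT2}.

\bigskip
{\bf Theorem 1.5.} {\it Assume (I). Then (A) holds, and $(P_0)$ has a solution for all $f$ and $\widetilde u$. If $q>n/2$, then (B) and (C) hold as well.}

\bigskip
At $q=n/2$, the constant $S$ is therefore the threshold for (A) and for the solvability of $(P_0)$. We do not decide these two statements at $M=S$. Nor do we decide whether (B), (C), or unique continuation for non-periodic solutions, hold for all $M\le S$ at $q=n/2$.

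Theorem 1.2 should be compared with what is known about unique continuation. For $-\Delta+e$, Jerison and Kenig \cite{JK} proved it for $e\in L^{n/2}_{\rm loc}$, with no restriction on the norm. Compactly supported solutions were constructed by Kenig and Nadirashvili \cite{KN} with $e\in L^1$, and by Koch and Tataru \cite{KT1} with $e\in L^q$, $q<n/2$. So the failure of unique continuation for $q<n/2$ is already visible on stationary solutions, but no stationary example exists for $q\ge n/2$.

For parabolic equations, Sogge \cite{So} proved weak unique continuation for $e\in L^{(n+2)/2}_{\rm loc}(dxdt)$. Mixed norms were treated by Escauriaza \cite{Es}, Escauriaza and Vega \cite{EV}, and Koch and Tataru \cite{KT2}. The last two papers reach $L^\infty_tL^{n/2}_x$, provided that the norm is small. Jeong, Lee and Ryu \cite{JLR} extended this to small potentials in the weak space $L^\infty_tL^{n/2,\infty}_x$. They observed that a stationary example of Wolff \cite{Wo}, which vanishes to infinite order at a point, makes smallness necessary for strong unique continuation in that larger space. Theorem 1.2 shows that smallness is necessary in $L^\infty_tL^{n/2}_x$ itself, even for solutions which vanish on a whole cylinder. Part (d) shows that the scaling condition $2/s+n/q\le2$, and in particular Sogge's exponent, cannot be relaxed. We know of no earlier solution vanishing on a cylinder in any of these classes with $q\ge n/2$. For the initial value problem with $e\in L^\infty_tL^{n/2}_x$, see \cite{HT}.

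From the elliptic examples \cite{KN,KT1} we take the idea of cancelling the field of concentrated sources by further, more concentrated sources. Each source costs about $S$ in $L^{n/2}$, and infinitely many are needed. We switch them on one at a time, so rapidly that from a distance they seem to act together. Building blocks concentrated in time are familiar from convex integration; see \cite{CL}. Here no time interval may be left to a single source, since unique continuation would hold on that interval. Each source is therefore interrupted, on a dense set of small measure, to let the finer ones act.

Section 2 contains the proof of Theorem 1.2. Theorems 1.3 and 1.4 are proved in Section 3, and Theorem 1.5 in Section 4.

\section{The existence of compactly supported periodic solutions}

In this section $M>S$ is fixed. Let $\cH=\partial_t-\Delta$, and let $\Gamma(x,s)$ be the heat kernel of $\R^n$, extended by $0$ for $s\le0$. A {\it source} is a bounded measurable function $F(x,t)$ which is $T$-periodic in $t$ and has bounded support in $x$. Since $n\ge3$, the integral
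$$
\G F(x,t)=\int_0^\infty\!\!\int\Gamma(x-y,s)F(y,t-s)dyds=\int_0^T\!\!\int G(x-y,t-s)F(y,s)dyds
$$
converges, where $G(x,s)=\sum_{i\in\Z}\Gamma(x,s+iT)$. By the maximum principle, $\G F$ is the only continuous periodic solution of $\cH v=F$ which tends to $0$ as $|x|\to\infty$. For sources supported in $\Omega\times\R$ we have $\|\G F\|_\infty\le C\|F\|_\infty$. Summing the bounds $|\partial_x^\alpha\partial_s^k\Gamma|\le C(|x|^2+|s|)^{-(n+|\alpha|+2k)/2}$ gives
$$
|\partial_{x,s}^\alpha G(x,s)|\le C_\alpha d^{-n-2|\alpha|}\qquad\mbox{for } |x|\ge d,\ 0<d\le1.
\eqno{(2.1)}
$$
We first choose the shape of the sources.

\medskip
{\bf Lemma 2.1.} {\it There are $\varepsilon\in(0,\frac14)$, $\beta\ge1$ and a smooth $\psi\ge0$, supported in the open unit ball and with $\int\psi=1$, such that the functions
$$
\Psi=\int_0^\beta\exp(-s/\beta)\,\Gamma(\cdot,s)*\psi\,ds,\qquad W=\frac{1+\varepsilon}{(1-2\varepsilon)^2}\,\frac\psi\Psi
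$$
satisfy $\|W\|_{L^{n/2}}\le M$.}

\medskip
{\it Proof of Lemma 2.1.} The Sobolev extremal $U=(n(n-2))^{(n-2)/4}(1+|x|^2)^{-(n-2)/2}$ satisfies $-\Delta U=U^{(n+2)/(n-2)}$ and $\|\Delta U/U\|_{L^{n/2}}=S$; see \cite{Au,Ta}. Take non-zero $\psi_i\in C_c^\infty$ with $0\le\psi_i\uparrow-\Delta U$. Their Newton potentials $U_i$ increase to $U$, and $U_i\ge U_1\ge cU$. By dominated convergence, $\|\psi_i/U_i\|_{L^{n/2}}<M$ for some $i$. This norm does not change if $\psi_i$ is dilated or multiplied by a positive constant, which gives $\psi$ with the required support and integral. As $\beta\to\infty$, the positive continuous function $\Psi$ increases to the Newton potential of $\psi$. So it suffices to take $\beta$ large and then $\varepsilon$ small. \endpf

\medskip
Note that $W$ is bounded and supported in the unit ball. We write $\psi_r(x)=r^{-n}\psi(x/r)$.

Next we divide up the time axis. Put $a=4n+2$ and fix an integer $b\ge a$. Constants may depend on $n,T,\Omega,M,b$, but never on the {\it level} $j$, which is always taken large. Set
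$$
h_j=2^{-b^j},\qquad \tau_j=Th_j^a,\qquad r_j=h_j^b=h_{j+1},\qquad \ell_j=(n+2)\beta r_j^2\log(1/r_j).
$$
We shall often use that $2^{Nj}h_j\to0$ for each $N$. Define the $T$-periodic sets
$$
I_j=[0,h_j^{-n-1}\ell_j)+\tau_j\Z,\qquad E_j=\R\setminus\bigcup_{i>j}I_i,\qquad Z_j=I_j\cap E_j .
$$
The sets $Z_j$ are pairwise disjoint. The density $\theta_j$ of $I_j$ satisfies
$$
\theta_j=h_j^{-n-1}\ell_j/\tau_j\le r_j^2h_j^{-a-n-2}\le h_j .
\eqno{(2.2)}
$$
The set $E_j$ has period $\tau_{j+1}=Tr_j^a\le r_j^2$. Hence, for every interval $I$ of length at least $r_j^2$,
$$
\frac{|I\setminus E_j|}{|I|}\le2\sum_{i>j}\theta_i\longrightarrow0\qquad(j\to\infty).
\eqno{(2.3)}
$$

When only one level is involved we drop the index from $h_j,\tau_j,r_j,\ell_j$. For each integer $0\le\nu<h^{-n-1}$, the $\nu$-th {\it pulse} of level $j$ is the $\tau$-periodic function given on $[0,\tau)$ by
$$
g(t)=c_\nu\exp\Big(\frac{t-\nu\ell}{\beta r^2}\Big)\quad\mbox{if } t\in E_j\cap[\nu\ell,(\nu+1)\ell),\qquad g(t)=0\quad\mbox{otherwise}.
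$$
Here $c_\nu>0$ is chosen so that $g$ has mean $1$. The pulses of level $j$ vanish outside $Z_j$, and no two of them are non-zero at the same time. On the last subinterval of length $r^2$ of $[\nu\ell,(\nu+1)\ell)$, the exponential is comparable to $r^{-n-2}$. By (2.3), $E_j$ fills at least half of this subinterval. Therefore
$$
c_\nu\le C\tau r^n,\qquad 0\le g\le C\tau r^{-2}.
\eqno{(2.4)}
$$

\medskip
{\bf Lemma 2.2.} {\it Let $g$ be a pulse of a sufficiently large level, and let $w=\G(\psi_rg)$. For $|x|\le r$ and all $t$,
$$
w(x,t)\ge ch^{-2n-1},\qquad \frac{\psi_r(x)g(t)}{w(x,t)}\le\frac{r^{-2}}{1-2\varepsilon}\,\frac{\psi}{\Psi}\Big(\frac xr\Big).
$$}

{\it Proof of Lemma 2.2.} If $|x-y|\le2r$ and $\tau\le s\le2\tau$, then $\Gamma(x-y,s)\ge c\tau^{-n/2}$, because $r^2\le\tau$. Since $g$ has mean $1$, we get $w\ge c\tau^{1-n/2}\ge c\tau^{-1/2}$. This is the first inequality.

For the second, we may assume $g(t)>0$ and $\nu\ell\le t<(\nu+1)\ell$. If $t-\nu\ell<\beta r^2$, then (2.4) gives $\psi_r(x)g(t)\le C\tau\psi(x/r)$. This suffices, since $w\ge1$ and $\Psi$ is bounded. Otherwise,
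$$
g(t-r^2s)=g(t)\exp(-s/\beta)\,1_{E_j}(t-r^2s)\qquad\mbox{for } 0\le s\le\beta .
$$
Writing $x=ry$ and rescaling, we obtain
$$
w(x,t)\ge r^{2-n}g(t)\int_0^\beta1_{E_j}(t-r^2s)\exp(-s/\beta)\,(\Gamma(\cdot,s)*\psi)(y)\,ds .
$$
By (2.3), the integral tends to $\Psi(y)$ as $j\to\infty$, uniformly in $y$ and $t$. As $\Psi$ has a positive minimum on the closed unit ball, the integral is at least $(1-2\varepsilon)\Psi(y)$ for large $j$. \endpf

\medskip
We now use pulses to imitate a given smooth source. The data are a compact set $Y\subset\Omega$, a smooth source $R$ supported in $Y\times\R$, a number $A>0$ with $|R|\le\varepsilon A$, and an integer $m$ with $n+1\le m\le j$.

Partition the lattice $h\Z^n$ into strings of $m+1$ consecutive points parallel to the $x_1$-axis. Give the $i$-th point $p$ of each string, $0\le i\le m$, the weight $\sigma_p=(-1)^i\binom mi$. Thus $1\le|\sigma_p|\le2^m$. Let $\Lambda$ be the union of the strings which come within distance $h$ of $Y$. Since $\#\Lambda\le Ch^{-n}\le h^{-n-1}$, we can assign distinct pulses $g_p$ of level $j$ to the points $p\in\Lambda$. The {\it layer} of level $j$ with data $(Y,R,A,m)$ is the source
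$$
F=\sum_{p\in\Lambda}F_p,\qquad F_p(x,t)=h^n\big(A\sigma_p+R(x,t)\big)\psi_r(x-p)g_p(t).
\eqno{(2.5)}
$$
The term $A\sigma_p$ gives each $F_p$ a definite sign and size, while its far field nearly cancels along a string. We call the balls $\{|x-p|\le r\}$, $p\in\Lambda$, the {\it cores}. They are at mutual distance at least $h/2$, and they lie within $(j+2)h$ of $Y$. We have $\sum_p\int_0^T\!\int|F_p|\le C2^mA$. So (2.1) gives
$$
{\sum}'|\G F_p(x,t)|\le C2^mAd^{-n},
\eqno{(2.6)}
$$
where $0<d\le1$ and the sum is over the cores at distance at least $d$ from $x$. Below, $C^N$ norms are taken in $(x,t)$.

\medskip
{\bf Lemma 2.3.} {\it There is $j_0$, independent of the data, such that every layer of level $j\ge j_0$ has the following properties.

(i) Let $u=z+\G F$, where $z$ is measurable and $T$-periodic, and $|z|\le A$ on the cores. Then $u\ne0$ on the cores at all times. Put $V=F/u$ on the cores and $V=0$ elsewhere. Then
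$$
V\ge0,\qquad V(\cdot,t)=0\ \mbox{ for } t\notin Z_j,\qquad \|V(\cdot,t)\|_{L^q}\le r_j^{n/q-2}\|W\|_{L^q}\quad(1\le q\le\infty).
\eqno{(2.7)}
$$

(ii) If $n+1\le N\le m$ and $\varphi$ is smooth and $T$-periodic, then
$$
\Big|\int_0^T\!\!\int(F-R)\varphi\,dxdt\Big|\le C_Nh^N\big(2^mA+\|R\|_{C^N}\big)\|\varphi\|_{C^N}.
$$}

{\it Proof of Lemma 2.3.} (i) Put $w_p=\G(\psi_r(\cdot-p)g_p)$. The function $F_p/\sigma_p$ lies between $1-\varepsilon$ and $1+\varepsilon$ times $Ah^n\psi_r(x-p)g_p$. On the core of $p$, (2.6) with $d=h/2$ yields
$$
u/\sigma_p\ge(1-\varepsilon)Ah^nw_p-A-C2^jAh^{-n}\ge(1-2\varepsilon)Ah^nw_p>0 .
$$
The second inequality holds for large $j$ because $h^nw_p\ge ch^{-n-1}$ and $2^jh\to0$. By Lemma 2.2, it follows that $0\le V\le r^{-2}W((x-p)/r)$ on this core. Moreover, $V$ vanishes there when $g_p(t)=0$. At any time at most one $g_p$ is non-zero, and (2.7) follows.

(ii) Take successive periodic primitives of mean zero of $g_p-1$. The $N$-th one is bounded by $2\tau^N$. Thus, for smooth $T$-periodic $\phi$,
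$$
\Big|\int_0^T(g_p-1)\phi\,dt\Big|\le2T\tau^N\|\phi^{(N)}\|_\infty .
$$
Since $\tau\le h$ and $h^n\#\Lambda\le C$, we may replace every $g_p$ by $1$ with an admissible error. We do so, and fix $t$.

Along a string, $\sum\sigma_p\varphi(p+y,t)$ is an $m$-th difference with step $h$. It is therefore at most $2^mh^N\|\varphi\|_{C^N}$ in modulus. Integrating against $Ah^n\psi_r(y)$ and summing over the strings disposes of the terms $A\sigma_p$.

What remains is $\int(\Theta-1)R\varphi\,dx$, where $\Theta=h^n\sum_{p\in h\Z^n}\psi_r(\cdot-p)$. Indeed, the points $p\notin\Lambda$ contribute nothing on $Y$. The periodic function $\Theta$ has mean $1$, and its Fourier coefficients have modulus at most $1$. Integrating by parts $N$ times in each mode bounds the integral by $C_N\sum_{k\in\Z^n\setminus0}(h/|k|)^N\|R\varphi\|_{C^N}$. The series converges since $N>n$. \endpf

\medskip
We now stack layers so that each cancels the exterior field of the preceding ones.

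\medskip
{\bf Proposition 2.4.} {\it Let $B$ be an open ball with $\overline B\subset\Omega$, and let $\gamma\ge1$ be an integer. Let $J=\{j_1,j_1+\gamma,j_1+2\gamma,\dots\}$, where $j_1$ is sufficiently large. There are $T$-periodic functions $u\not\equiv0$ and $V_j$, $j\in J$, all vanishing for $x\notin B$, such that $V_j$ satisfies (2.7) and
$$
\cH u=\Big(\sum_{j\in J}V_j\Big)u .
$$
Moreover, $\partial_x^\alpha u$ and $\partial_x^\alpha\partial_tu$ are bounded for every $\alpha$.}

\medskip
{\it Proof of Proposition 2.4.} Constants may now depend on $B$ and $\gamma$, but not on $j_1$. Take $B=\{|x|<\rho\}$, and put
$$
\rho_j=\rho-2^{-j},\quad d_j=2^{-j-3},\quad Y_j=\{\rho_j\le|x|\le\rho_j+2d_j\},\quad O_j=\{|x|\ge\rho_j+3d_j\}.
$$
Then $\rho_{j+1}=\rho_j+4d_j$. The cores of a layer of level $j$ built on $Y_j$ lie within $d_j/2$ of $Y_j$. So they lie in $B$, at distance at least $d_j/2$ from $O_j$. The cores of all higher levels lie in $O_j$, at distance at least $d_j$ from those of level $j$. Choose smooth functions $\chi_j(x)$, equal to $1$ for $|x|\le\rho_j$ and to $0$ for $|x|\ge\rho_j+2d_j$, with $\|\chi_j\|_{C^N}\le C_Nd_j^{-N}$.

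\smallskip
{\it Step 1. The recursion.} Start with $R_{j_1}=0$ and $A_{j_1}=1$. Given $R_j$ and $A_j$, let $F_j$ be the layer of level $j$ with data $(Y_j,R_j,A_j,j)$. With $j'=j+\gamma$, define
$$
v_j=\sum_{i\in J,\ i\le j}\G F_i,\qquad R_{j'}=-2\nabla\chi_{j'}\cdot\nabla v_j-v_j\Delta\chi_{j'},\qquad A_{j'}=h_j^{-1}\sup_{O_j\times\R}|v_j|+h_j^jA_j .
$$
On $O_j\times\R$ we have $\cH v_j=0$ and $|v_j|\le h_jA_{j'}$. Also, $Y_{j'}$ is at distance at least $d_j$ from the complement of $O_j$. Hence $R_{j'}$ is a smooth source supported in $Y_{j'}\times\R$, and the interior estimates for the heat equation give
$$
\|R_{j'}\|_{C^N}\le C_Nd_{j'}^{-2N-4}h_jA_{j'}\le C_N'A_{j'}\qquad(N\ge0).
\eqno{(2.8)}
$$
For large $j_1$, the first inequality with $N=0$ implies $|R_{j'}|\le\varepsilon A_{j'}$. So the recursion can be continued.

\smallskip
{\it Step 2. Decay of $A_j$.} Since $\chi_{j'}=1$ near the cores of levels at most $j$, we have $\cH(\chi_{j'}v_j)=\cH v_j+R_{j'}$. Therefore $\chi_{j'}v_j=v_j+\G R_{j'}$, that is,
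$$
v_{j'}=\chi_{j'}v_j+\G(F_{j'}-R_{j'}).
$$
It follows that $v_j=\G(F_j-R_j)$ on $O_j\times\R$ for every $j\in J$; for $j=j_1$ this holds by definition. Fix $(x,t)\in O_j\times\R$. Apply Lemma 2.3(ii) to $\varphi(y,s)=\eta(y)G(x-y,t-s)$, where $\eta$ is a cut-off equal to $0$ for $|y-x|\le d_j/4$ and to $1$ for $|y-x|\ge d_j/2$. By (2.1) and (2.8),
$$
|v_j(x,t)|\le C_N2^jd_j^{-n-2N}h_j^NA_j\le C_N'h_j^{N-1}A_j .
$$
Consequently
$$
A_{j'}\le C_Nh_j^{N-2}A_j\qquad(n+1\le N\le j).
\eqno{(2.9)}
$$
Taking $N=n+1\ge4$ and $j_1$ large, we get $A_{j'}\le h_jA_j$, and in particular $A_j\le1$. Now $h_{j'}$ is a fixed power of $h_j$, with exponent $b^\gamma$. So (2.9) also shows that
$$
A_j=O(h_j^N)\quad\mbox{as } j\to\infty,\quad\mbox{for every } N.
\eqno{(2.10)}
$$

\smallskip
{\it Step 3. The solution.} By (2.4), (2.5) and (2.8),
$$
\|\partial_x^\alpha F_j\|_\infty\le C_\alpha2^jA_jr_j^{-n-2-|\alpha|}.
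$$
This is summable by (2.10). Put $F=\sum_{j\in J}F_j$ and $u=\G F$. Then $\partial_x^\alpha u=\G\partial_x^\alpha F$ and $\partial_x^\alpha\partial_tu=\partial_x^\alpha(\Delta u+F)$ are bounded, and $v_j\to u$ uniformly. If $|x|\ge\rho$, then $x\in O_j$ for all $j$, so $|v_j(x,t)|\le h_jA_{j'}\to0$. Thus $u=0$ outside $B$.

\smallskip
{\it Step 4. The potential.} We check that $|u-\G F_j|\le A_j$ on the cores of level $j$. The lower levels, if there are any, contribute $|v_{j-\gamma}|\le h_{j-\gamma}A_j\le A_j/2$. By (2.6) and the inequality $A_{i+\gamma}\le h_iA_i$, the higher levels contribute at most
$$
Cd_j^{-n}\sum_{i\in J,\ i>j}2^iA_i\le Cd_j^{-n}2^jh_jA_j\le A_j/2,
$$
provided that $j_1$ is large. Lemma 2.3(i) now gives $F_j=V_ju$, where $V_j$ satisfies (2.7) and is supported in the cores. It also gives $u\ne0$ on the cores. There are cores at each level, since $Y_j$ contains points of $h_j\Z^n$. \endpf

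\bigskip
{\it Proof of Theorem 1.2.} Choose $b\ge a$ with $b\ge2(a+n+2)/\delta$. If $V_j$ satisfies (2.7) and $2/s+n/q\ge2+\delta$, then (2.2) gives
$$
\|V_j\|_{L^s(0,T;L^q)}\le Cr_j^{n/q-2}\theta_j^{1/s}\le Cr_j^{n/q+2/s-2}h_j^{-a-n-2}\le Cr_j^{\delta/2},
$$
with $C$ independent of $s$ and $q$. Fix $j_*$ such that $C\sum_{j\ge j_*}r_j^{\delta/2}\le\delta$.

For each $k$, apply Proposition 2.4 to a ball with closure in $B_k$, taking $\gamma=2^k$ and a large $j_1\ge j_*$ with $j_1\equiv2^{k-1}$ (mod $2^k$). Call the solution $u_k$ and the progression $J_k$. The progressions are pairwise disjoint. Let
$$
e=-\sum_k\sum_{j\in J_k}V_j .
$$
Since the balls are disjoint, (a) and (b) hold. Part (d) follows from the choice of $j_*$. The sets $Z_j$ are disjoint, so at most one $V_j$ is non-zero at any time. Hence $\|e(\cdot,t)\|_{L^{n/2}}\le\|W\|_{L^{n/2}}\le M$, which is (c).

Finally, let $u$ be a periodic solution with $f=0$ and $e\in\cM_{n/2}(S)$. Then $eu\in L^2(0,T;H^{-1})$, and the energy identity and H\"older's inequality give
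$$
0=\int_Q(|\nabla u|^2+eu^2)\,dxdt\ge\int_0^T\big(\|\nabla u\|^2-S\|u\|^2_{L^{2n/(n-2)}}\big)dt .
$$
So, for a.e.\ $t$, the extension of $u(t)$ by zero gives equality in the Sobolev inequality. A non-trivial extremal has no zeros in $\R^n$ (see \cite{LL}, Theorem 8.3). Hence $u=0$. \endpf

\section{Non-existence of the solution to $(P_K)$}

{\it Proof of Theorem 1.3.} Under (II), the potential of Theorem 1.2 can be taken in $\cM_q(M)$. For $q=n/2$ this is part (c) of that theorem. For $q<n/2$, apply it with $2S$ in place of $M$ and with $\delta=\min(M,n/q-2)$, and use part (d) with $s=\infty$.

(a) The $u_k$ span an infinite dimensional space of periodic solutions. The condition $a_I=0$ defines a subspace of codimension at most $K$. This proves the first assertion.

For the second, use the potential $e(x,-t)$. The functions $u_k(x,-t)$ are periodic solutions of its adjoint equation. For each $K$, choose a non-zero linear combination $z_K$ of them with $z_K(0)\perp X_1,\dots,X_K$. By Theorem 1.2(a),(b), $z_K$ is an admissible test function. If (1.1) has a $K$-approximate periodic solution $u$, then
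$$
\int_Qfz_K\,dxdt=(u(T)-u(0),z_K(0))=0,
$$
because $u(T)-u(0)$ lies in the span of $X_1,\dots,X_K$. By Baire's theorem, some $f\in L^2(Q)$ is orthogonal to none of the $z_K$.

(b) Take $B_k\subset\omega$ of radius at most $2^{-k}$, and normalize $\|u_k\|_{L^2(Q)}=2^{-k}$. Let $\widetilde u=\sum_ku_k$. The partial sums are periodic solutions with the same potential, so the infimum in $(P_K)$ is $0$. A minimizer would equal $\widetilde u$ on $Q^\omega$. But Poincar\'e's inequality on $B_k$ gives $\|\nabla u_k\|_{L^2(Q)}\ge c>0$ for all $k$. Hence $\widetilde u\notin L^2(0,T;H^1(\omega))$, and there is no minimizer.

(c) Take the balls in $\Omega\setminus\overline\omega$. After a translation in time, $u_1(0)\ne0$, so the low initial modes of $u_1$ are non-zero for all large $K$. Adding $u_1$ to a minimizer changes $a_I$ and does not change the cost. \endpf

\bigskip
{\it Proof of Theorem 1.4.} We use the layers of Section 2 with $b=a$, and with $2S$ in place of $M$ if $q<3/2$. Extend $f$ periodically in $t$, and let $z_0$ be the periodic solution of (1.1) with $e=0$. It is bounded, since $|z_0|\le\G(1_\Omega|f|)$. It suffices to approximate $z_0+U$ for $U\in C_c^\infty(Q)$.

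Extend $U$ periodically and put $R=\cH U$, so that $U=\G R$. Choose a compact $Y\subset\Omega$ with $U$ supported in $Y\times\R$. Let $A=\varepsilon^{-1}\|R\|_\infty+\|z_0\|_\infty+1$, and let $F^j$ be the layer of level $j$ with data $(Y,R,A,4)$. Constants may now depend on $A$.

\medskip
{\bf Claim 3.1.} {\it As $j\to\infty$, $\G F^j\to U$ in $L^2(Q)$, and $\G F^j\to0$ uniformly on $\partial\Omega\times\R$.}

\medskip
{\it Proof of Claim 3.1.} Fix a small $d>0$. With a cut-off in $x$, write $G=G_1+G_2$, where $G_1$ is smooth with bounded derivatives and $0\le G_2\le G1_{\{|x|\le d\}}$. By Lemma 2.3(ii), the contribution of $G_1$ to $\G(F^j-R)$ tends to $0$ uniformly. If $2d<{\rm dist}(Y,\partial\Omega)$ and $j$ is large, $G_2$ contributes nothing on $\partial\Omega\times\R$. This proves the second assertion.

The contribution of $G_2$ to $\G R$ is $O(d^2)$. Its contribution to $\G F^j$ is bounded by
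$$
Ch^3\sum_{p\in\Lambda,\ |x-p|\le2d}w_p(x,t).
\eqno{(3.1)}
$$
Put $\varrho=|x-p|+r$. We have $(\Gamma(\cdot,s)*\psi_r)(x-p)\le C(\varrho^2+s)^{-3/2}$, and $g_p$ has period $\tau$ and mean $1$. Therefore
$$
w_p(x,t)\le C(\tau\varrho^{-3}+\varrho^{-1}),\qquad\int_0^Tw_p(x,t)\,dt\le C\varrho^{-1}.
$$
Since $\tau\le h^2$, each term of (3.1) with $|x-p|\ge h/2$ is at most $Ch^3|x-p|^{-1}$. These terms add up to $O(d^2)$. The other terms live on the disjoint balls $|x-p|<h/2$, of which there are at most $Ch^{-3}$. So the square of the $L^2(Q)$ norm of their sum is at most
$$
Ch^3\int_{|x-p|<h}(\tau\varrho^{-4}+\varrho^{-2})\,dx\le Ch^3\Big(\frac\tau r+h\Big).
$$
This tends to $0$, because $\tau/r=T$ when $b=a$. Thus $\limsup_j\|\G F^j-U\|_{L^2(Q)}\le Cd^2$, and $d$ is arbitrary. \endpf

\medskip
Let $u^j$ be the periodic solution of $\cH u^j=f+F^j$ in $\Omega\times\R$ with zero boundary values. The difference $u^j-z_0-\G F^j$ is a periodic solution of the heat equation with boundary values $-\G F^j$. By Claim 3.1 and the maximum principle, it tends to $0$ uniformly. Hence $u^j\to z_0+U$ in $L^2(Q)$, and $|u^j-\G F^j|\le A$ for large $j$.

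Lemma 2.3(i) now gives $F^j=Vu^j$, so $u^j$ solves (1.1) with $e=-V$. By (2.7), $e\in\cM_q(M)$ for large $j$: if $q=3/2$ we use $\|W\|_{L^{3/2}}\le M$, and if $q<3/2$ we use $r_j^{3/q-2}\to0$. \endpf

\section{Existence of the solution below the threshold}

We use the following case of the weak unique continuation theorem of Koch and Tataru (\cite{KT2}, Theorem 2 and the consequences stated after it; see also \cite{EV}).

\medskip
{\bf Theorem 4.1} (\cite{KT2}). {\it There is $\varepsilon_n>0$ with the following property. Let $e$ be the sum of a bounded function and a function of norm at most $\varepsilon_n$ in $L^\infty(t_1,t_2;L^{n/2}(\Omega))$. If a solution of $u_t-\Delta u+eu=0$ in $\Omega\times(t_1,t_2)$ vanishes on $\omega\times(t_1,t_2)$, then it vanishes identically.}

\medskip
The hypothesis in \cite{KT2} is smallness in $L^1_tL^\infty_x+L^\infty_tL^{n/2}_x$, which holds here on short time intervals. Truncating $e$ at a large height shows that Theorem 4.1 covers $\cM_q(M)$ for $q>n/2$.

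\medskip
{\it Proof of Theorem 1.5.} Under (I), the H\"older and Sobolev inequalities give $\mu<1$ and $C_0$ such that
$$
\int_\Omega|e(x,t)|v^2dx\le\mu\|\nabla v\|^2+C_0\|v\|^2\qquad(e\in\cM_q(M),\ v\in H_0^1(\Omega),\ \mbox{a.e. } t),
\eqno{(4.1)}
$$
with $C_0=0$ if $q=n/2$. By the Galerkin method, the initial value problem is uniquely solvable. The norm of its solution in ${\mathcal W}=L^2(0,T;H_0^1)\cap H^1(0,T;H^{-1})$ is at most $C(\|u(0)\|+\|f\|_{L^2(Q)})$. Applying the energy estimate on $(t,T)$ and integrating in $t$, we also get
$$
\|u(T)\|\le C\big(\|u\|_{L^2(Q)}+\|f\|_{L^2(Q)}\big).
\eqno{(4.2)}
$$

We need one compactness property. Let $u_i$ be solutions with $e_i\in\cM_q(M)$, with $f_i\to f$ in $L^2(Q)$, and with $\|u_i(0)\|$ bounded. Along a subsequence, $e_i\to e\in\cM_q(M)$ weakly-star and $u_i\to u$ weakly in ${\mathcal W}$. In particular $u_i(t)\to u(t)$ weakly for each $t$. By the Aubin--Lions lemma, $u_i\to u$ strongly in $L^2(0,T;L^p)$ for $p<2n/(n-2)$. The exponent conjugate to $q$ is at most $n/(n-2)$. Hence $e_iu_i\to eu$ in distributions, and $u$ solves (1.1).

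To prove (A), let $\Phi_e$ be the map $u(0)\mapsto u(T)$ for $f=0$, and let $\Pi_K$ be the orthogonal projection onto the modes $j>K$. We claim that $\sup_e\|\Phi_e\Pi_K\|\to0$. Indeed, suppose that $f_i=0$, $\|u_i(0)\|\le1$ and $u_i(0)=\Pi_{K_i}u_i(0)$ with $K_i\to\infty$. Every limit $u$ as above has $u(0)=0$, and so $u=0$. Thus $u_i\to0$ in $L^2(Q)$, and (4.2) gives $\|u_i(T)\|\to0$, as claimed.

Choose $K_0$ such that $\|\Phi_e\Pi_K\|\le\frac12$ for all $K\ge K_0$ and all $e\in\cM_q(M)$. For $y=\Pi_Ku(0)$, approximate periodicity reads
$$
y-\Pi_K\Phi_e\Pi_Ky=\Pi_Kv(T),
$$
where $v$ solves (1.1) with $v(0)=\sum_{j\le K}a_jX_j$ and $a_I=(a_1,\dots,a_K)$. This equation has exactly one solution, and $\|y\|\le2\|v(T)\|$. This proves (A).

Now take a minimizing sequence $(e_i,u_i)$ for $(P_K)$. Admissible pairs exist, since $e=0$ has a periodic solution. By the compactness property, it is enough to bound $\|u_i(0)\|$. If $q=n/2$ and $K=0$, the energy identity over a period and (4.1) bound $u_i$ in $L^2(0,T;H_0^1)$. Then (4.2) bounds $u_i(0)=u_i(T)$.

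Let $q>n/2$. Put $K'=\max(K,K_0)$, and let $a_I^i\in\R^{K'}$ be the low initial modes of $u_i$. By (A), it is enough to bound $a_I^i$. Suppose that $|a^i_I|\to\infty$ along a subsequence. By (A) and compactness, $u_i/|a_I^i|$ has a limit which solves a homogeneous equation, vanishes on $Q^\omega$, and has $|a_I|=1$. This contradicts Theorem 4.1, and (B) follows.

Finally, for $q>n/2$, $K\ge K_0$ and fixed $e$, the affine map $a_I\mapsto u|_{Q^\omega}$ is injective by Theorem 4.1. The cost is then a strictly convex quadratic function on $\R^K$, which gives (C). \endpf

\bigskip
{\bf Remark 4.2.} The solutions in Theorem 1.2 are smooth in $x$ and Lipschitz in $t$, and they cannot be made classical. Let $u$ solve (1.1) with $f=0$ and $e\in\cM_{n/2}(M)$, for any $M$. Suppose that $u$ and $\cH u$ are continuous in $Q$ and that $u=0$ on $Q^\omega$. Then $u\equiv0$.

To see this, put $V=\cH u/u$ where $u\ne0$, and $V=0$ elsewhere. By Fatou's lemma, $t\mapsto\|V(t)\|_{L^{n/2}}$ is lower semicontinuous. It is therefore bounded by $M$ everywhere, and continuous at a dense set of times $t_0$. At such a time, $V(t)\to V(t_0)$ pointwise on $\{u(t_0)\ne0\}$ and the norms converge, so $V(t)\to V(t_0)$ in $L^{n/2}(\Omega)$. Since $V(t_0)$ is a bounded function plus a small one, Theorem 4.1 applies near $t_0$ and gives $u(t_0)=0$. By continuity, $u\equiv0$.

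\end{document}
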